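# The Gate Threshold in Subspace Regression With Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regressor of Ganti and Willett for incomplete low-rank data outputs zero unless the observed rows of a $D\times d$ orthonormal basis pass an eigenvalue test with tolerance $\gamma$. We ask how small $\gamma$ can be before this test fails for every basis, and find an explicit threshold $\gamma_*$. When $d$ is proportional to $D$, a random basis passes with high probability above the threshold. Below it, every basis passes with probability at most $2\exp(-cd(\gamma_*-\gamma)^2)$. Behind this is an Alon–Boppana type theorem for random row sampling. It shows that no isotropic distribution beats the Bai–Yin value for the smallest eigenvalue of a sample covariance matrix, except with exponentially small probability. For independent erasures we also characterize the bases whose limiting spectrum has the optimal lower edge. The same condition is necessary and sufficient for a MANOVA limit.

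## 1 Introduction

A regressor applied to incomplete data must decide whether it has seen enough of a test point to make a prediction. Ganti and Willett (2015) base this decision on the smallest eigenvalue of the Gram matrix of the observed rows of a learned basis. If that eigenvalue is less than $1-\gamma$ times its nominal value, the prediction is zero. We call this rule the *gate*. Their risk bound improves as $\gamma$ decreases, so they recommend a small $\gamma$, and they quote a coherence condition under which the gate is usually open.

That condition is sufficient for one given basis. The learner may choose any basis, however, and a well-designed one might tolerate a much smaller $\gamma$ than a random one. *We show that this does not happen. Below the value of $\gamma$ that a random basis needs, every regressor in the class is zero on all but an exponentially small fraction of observation patterns.*

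### 1.1 Contributions

1. We prove a non-asymptotic upper bound on the smallest eigenvalue of a randomly reweighted basis (Section 4). It assumes nothing about the basis, and it also counts the eigenvalues below the bound.
2. We find the gate threshold for both sampling schemes used by Ganti and Willett (Section 5). For independent erasures, the exponent $d(\gamma_*-\gamma)^2$ is optimal up to constants.
3. We deduce that $m\ge d$ samples from any isotropic distribution on $\mathbb R^d$ satisfy
$$\mathbb P\Big(\lambda_{\min}(\hat\Sigma)\ge(1-\sqrt{d/m})^2+t\Big)\le 2e^{-dt^2/420},\qquad 0<t\le1 .$$
4. We prove a rigidity theorem. Under independent erasures, an optimal lower edge determines the entire limiting spectrum, and is equivalent to a fourth-power incoherence condition.

## 2 Problem Formulation: When Is The Gate Open?

A *basis* is a matrix $U\in\mathbb R^{D\times d}$ with $U^\top U=I_d$. Its rows are $u_1^\top,\dots,u_D^\top$. For a list $\Omega$ of observed indices and $\gamma\in[0,1)$, the class $\mathcal F_\gamma$ of Ganti and Willett consists of the functions
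$$f_{w,U}(x_\Omega,\Omega)=w^\top(U_\Omega^\top U_\Omega)^{-1}U_\Omega^\top x_\Omega\cdot\mathbf 1\Big\{\|(U_\Omega^\top U_\Omega)^{-1}\|\le\tfrac{D}{m(1-\gamma)}\Big\},$$
where $U$ is any basis and $\|w\|_1\le R_1$. Let $\xi_i$ be the number of times $i$ occurs in $\Omega$, and put $\mu=m/D$. The gate is open exactly when
$$\lambda_{\min}(S)\ge(1-\gamma)\mu,\qquad S=\sum_{i=1}^D\xi_iu_iu_i^\top. \tag{1}$$

We consider the sampling scheme of their theory and that of their experiments.

- **(R)** $\Omega$ consists of $m\le D$ uniform draws with replacement.
- **(B)** Each index is kept independently with probability $p\in(0,1)$, and $m=pD$.

We want to determine
$$\Pi(\gamma)=\sup_U\ \mathbb P_\Omega(\text{the gate is open}).$$
If $\Omega$ is independent of $(x,y)$, then every $f\in\mathcal F_\gamma$, however it was trained, satisfies
$$\mathbb E\,(y-f(x_\Omega,\Omega))^2\ge(1-\Pi(\gamma))\,\mathbb Ey^2. \tag{2}$$
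The factor $1-\Pi(\gamma)$ cannot be improved. Indeed, if $x=Uv$ and $y=w^\top v$, then $f_{w,U}$ is exact whenever its gate is open.

**Notation.** We write $\alpha=d/D$. For a symmetric matrix $M$, the number of eigenvalues strictly below $z$ is $N_M(z)$, and $\mathbf 1\{M<z\}$ is the corresponding spectral projection. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A Haar basis is a uniformly random one.

## 3 Related Work

Most results on $\lambda_{\min}(S)$ bound it from below under assumptions on the rows. Ganti and Willett use a bound of Balzano, Recht and Nowak (2010), which opens the gate once $\gamma$ is of order $\sqrt{\mathrm{coh}(U)\,d\log d/m}$, where $\mathrm{coh}(U)$ is the coherence. Yaskov (2014) and Tropp (2025) give lower bounds under moment conditions. The exact edge is known for matrices with independent entries (Bai and Yin, 1993). It is also known for Haar bases, whose spectrum follows the MANOVA law (Wachter, 1980; Collins, 2005).

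The closest results that hold for all designs concern averages of the spectrum. Mourtada (2022) proves $\mathbb E\operatorname{tr}\hat\Sigma^{-1}\ge dm/(m-d+1)$ for isotropic designs by leaving out one sample and applying Jensen's inequality. That idea is our starting point, although his bound points only to the level $1-d/m$, well above $(1-\sqrt{d/m})^2$. Haikin, Zamir and Gavish (2018) show that, among unit-norm frames under erasures, the MANOVA law minimizes the moments of orders two, three and four. Neither result locates an edge or gives a probability bound. We know of no earlier sharp edge bound that holds for every basis.

Haikin, Zamir and Gavish (2017) conjectured a MANOVA limit for structured frames. Kunisky (2023) proved it when all entries of $UU^\top-\alpha I$ are at most $D^{-1/2+o(1)}$ in absolute value. For real frames, Theorem 3 replaces this by a necessary and sufficient condition. The fourth-power sum in our condition already appears in the moment formula of Haikin, Zamir and Gavish (2018). Yaskov (2016) gives a necessary and sufficient condition for the Marchenko–Pastur law in terms of concentration of resolvent quadratic forms, and such concentration is one step of our proof.

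Our statements are modeled on two results about regular graphs. These are the Alon–Boppana bound (Nilli, 1991) and the theorem that Ramanujan graphs are locally tree-like (Abért, Glasner and Virág, 2016).

## 4 A Leave-One-Out Approach And A Deviation Inequality

Let $\xi_1,\dots,\xi_D$ be independent copies of a variable $\xi\ge0$ with mean $\mu\in(0,\infty)$ and $p_0=\mathbb P(\xi=0)>0$.

**Definition 1.** For $\ell\ge0$, let
$$\kappa(\ell)=\sup_{s>0}\mathbb E\,\frac{\xi-\ell}{\xi+s},\qquad \lambda_*=\min\{\ell\ge0:\kappa(\ell)\le\alpha\}.$$

A heuristic explains this definition. Pretend that $S-\ell I$ is always positive definite, even after one row is deleted. The Sherman–Morrison formula gives $u_i^\top(S-\ell)^{-1}u_i=1/(\xi_i+s_i)$, with $s_i>0$ independent of $\xi_i$. Since $S-\ell I=\sum_i(\xi_i-\ell)u_iu_i^\top$, we would get
$$d=\sum_i\mathbb E\,\frac{\xi_i-\ell}{\xi_i+s_i}\le D\kappa(\ell),$$
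and hence $\ell\le\lambda_*$.

The premise is false for every $\ell>0$, because $S=0$ with positive probability. A single eigenvalue below $\ell$ can make $s_i$ negative, and conditioning on an open gate destroys the independence. The conclusion nevertheless holds in a strong form.

**Theorem 1.** *For every basis $U$ and every $0<t\le1$,*
$$\mathbb P\big(\lambda_{\min}(S)\ge\lambda_*+t\mu\big)\le\mathbb E\exp\big(-N_S(\lambda_*+t\mu)\big)\le\exp\big(-p_0dt^2/420\big).$$

**Proof Sketch.** We remove the eigenvalues below a level $z>\ell$ from the resolvent. A one-sided Sherman–Morrison formula survives, and its errors sum to a multiple of $N_S(z)$, however far below $z$ those eigenvalues lie. The heuristic then shows that $N_S(z)$ is large on average. This remains true under a change of measure that penalizes small eigenvalues. Integrating in $z$, in the manner of Herbst's argument, gives the exponential bound. Appendix A contains the full proof.

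By Markov's inequality, $S$ has more than $p_0dt^2/840$ eigenvalues below $\lambda_*+t\mu$, except with probability at most $\exp(-p_0dt^2/840)$.

## 5 The Threshold And The Extremal Bases

**Definition 2.** Take $\xi$ to be Poisson with mean $\mu$ under (R), and Bernoulli with mean $p$ under (B). Set $\gamma_*=1-\lambda_*/\mu$.

Thus $p_0=e^{-\mu}$ under (R) and $p_0=1-p$ under (B). We check in Appendix B that, for $d\le m$,
$$\text{(B):}\quad\lambda_*=\lambda_-(p,\alpha):=\Big(\sqrt{p(1-\alpha)}-\sqrt{\alpha(1-p)}\Big)^2, \tag{3}$$
$$\text{(R):}\quad\big(e^{-\mu/2}-\sqrt{d/m}\big)_+^2\le1-\gamma_*\le e^{\mu}\big(1-\sqrt{d/m}\big)^2. \tag{4}$$
In particular, under (R) the threshold approaches $2\sqrt{d/m}-d/m$ as $m/D\to0$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that (a) and (b) hold under both (R) and (B).*

*(a) If $\gamma<\gamma_*$, then $\Pi(\gamma)\le2\exp\big(-p_0d(\gamma_*-\gamma)^2/420\big)$.*

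*(b) If $\gamma>\gamma_*$, then $\Pi(\gamma)\ge1-C\exp\big(-cp_0^2(\gamma-\gamma_*)^2d^2/D\big)$. A Haar basis achieves this on average.*

*(c) Under (B), suppose that $\epsilon\le\alpha\le p-\epsilon$ and $p\le1-\epsilon$. There are $c_\epsilon,C_\epsilon>0$ such that $\Pi(\gamma_*-t)\ge c_\epsilon\exp(-C_\epsilon dt^2)$ whenever $0\le t\le c_\epsilon$ and $D\ge C_\epsilon$.*

Suppose that $d$ is proportional to $D$ and $p_0$ is bounded away from zero. Then $\Pi$ passes from near $0$ to near $1$ in a window of width $O(d^{-1/2})$ around $\gamma_*$. By (2), below this window no member of $\mathcal F_\gamma$ does appreciably better than predicting zero, for any data distribution.

The exponent in (a) does not deteriorate as $D$ grows, so we can let $D\to\infty$.

**Corollary 1.** *Let $Z_1,\dots,Z_m$ be i.i.d. in $\mathbb R^d$, with $\mathbb EZ_1Z_1^\top=I_d$ and $m\ge d$. Put $\hat\Sigma=\frac1m\sum_iZ_iZ_i^\top$. For $0<t\le1$,*
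$$\mathbb P\Big(\lambda_{\min}(\hat\Sigma)\ge(1-\sqrt{d/m})^2+t\Big)\le2e^{-dt^2/420}.$$

Gaussian vectors attain this edge asymptotically, by the Bai–Yin theorem. The corollary includes every unbiased scheme that samples rows with replacement and reweights them, such as leverage score sampling.

We next describe the bases that reach the edge under (B). Fix $p$ and let $D\to\infty$ with $d/D\to\alpha\in(0,p)$. Write $\lambda_-=\lambda_-(p,\alpha)$. By the *MANOVA law* we mean the limit of the expected spectral distribution of $S$ for a Haar basis. It is supported in $[\lambda_-,1]$ (Wachter, 1980; see also Kunisky, 2023, Definition 1.1 and Theorem 1.4).

**Theorem 3.** *For any sequence of bases, with $P=UU^\top$, the following are equivalent.*

*(i) $\mathbb EN_S(z)=o(D)$ for every $z<\lambda_-$.*

*(ii) $\sum_{i,j}(P-\alpha I)_{ij}^4=o(D)$.*

*(iii) The expected spectral distribution of $S$ converges weakly to the MANOVA law.*

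*All three hold if, for every fixed $\gamma>1-\lambda_-/p$, the gate is open with probability $e^{-o(D)}$.*

So a basis that works down to the threshold must have almost all rows of nearly equal length, and only $o(D)$ pairs of rows with an inner product bounded away from zero. Condition (ii) is an average condition. By itself it does not rule out a few outlying eigenvalues.

## 6 Numerical Values

Under (R), Corollary 1 shows that, for large $d$ and any $D$, a fixed $\gamma$ requires $m/d\ge(1-\sqrt{1-\gamma})^{-2}-o(1)$.

| $\gamma$ | 0.9 | 0.5 | 0.1 | 0.001 |
|---|---|---|---|---|
| required $m/d$ | 2.14 | 11.7 | 380 | $4.0\times10^6$ |

The synthetic experiments of Ganti and Willett use $d/D=0.3$, a test retention probability of $0.75$, and $\gamma=0.001$. For these ratios, (3) gives $\gamma_*\approx0.729$. Larger problems with the same settings would therefore have a closed gate on almost every test point. Our constants are too weak to say anything at their size $d=30$, and we make no claim about the errors they report.

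## 7 Conclusions and Future Work

The tolerance of the gate has a floor set by $D$, $d$ and $m$, and learning the basis cannot lower it. Three questions remain open. First, we proved that the exponent $dt^2$ is optimal only under (B). When the number of draws is fixed, Tracy–Widom scaling suggests $dt^{3/2}$. Second, our bounds do not resolve thresholds smaller than $d^{-1/2}$, which occur when $m\gg d^2$. Third, we expect an analogue of Theorem 3 under (R).

## Appendix A Towards Proof of Theorem 1

**Lemma 1.** *The function $\kappa$ is nonnegative, nonincreasing, convex and continuous, and it vanishes on $[\mu,\infty)$. Moreover,*
$$\kappa(\lambda_*+t\mu)\le\alpha(1-t)\ \text{ if }0\le t\le1,\qquad\kappa(\lambda_*-t\mu)\ge\alpha(1+t)\ \text{ if }0<t\mu\le\lambda_*.$$

*Proof.* The function $\kappa$ is a supremum of nonincreasing affine functions, each at most $1$. Letting $s\to\infty$ shows that $\kappa\ge0$. A finite, convex, lower semicontinuous function on $[0,\infty)$ is continuous. Jensen's inequality gives $\mathbb E\frac{\xi-\ell}{\xi+s}\le\frac{\mu-\ell}{\mu+s}$, so $\kappa$ vanishes on $[\mu,\infty)$.

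Both inequalities now follow from convexity and $\kappa(\lambda_*+\mu)=0$. Here we use $\kappa(\lambda_*)\le\alpha$, with equality when $\lambda_*>0$. ∎

Fix a vector $u$ and levels $\ell<z$. For symmetric $M$, define
$$\tau(M)=u^\top(M-\ell)^{-1}\mathbf 1\{M\ge z\}\,u,\qquad a(M)=u^\top\mathbf 1\{M<z\}\,u.$$
The inverse is taken only on the spectral subspace for $[z,\infty)$, so $\tau(M)\ge0$.

**Lemma 2 (truncated Sherman–Morrison).** *For symmetric $A$ and $x\ge0$,*
$$\tau(A+xuu^\top)\le\frac{\tau(A)}{1+x\tau(A)}+\frac{8a(A)}{z-\ell}.$$

*Proof.* The case $x=0$ is trivial. Otherwise, replacing $u$ by $\sqrt x\,u$ reduces the claim to $x=1$. Put
$$B=A+uu^\top,\quad\Delta=z-\ell,\quad b=a(A)/\Delta,\quad\tau'=\tau(B),\quad\beta=\frac1{1+\tau(A)}.$$
We must show that $X:=\tau'-(1-\beta)$ is at most $8b$. The vector $v=(B-\ell)^{-1}\mathbf 1\{B\ge z\}u$ satisfies
$$u^\top v=\tau',\qquad\|v\|^2\le\tau'/\Delta,\qquad v^\top(A-\ell)v=\tau'-\tau'^2. \tag{5}$$

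Let $e_k$ be an orthonormal eigenbasis of $A$ with eigenvalues $\theta_k$. Let $\hat u_k,\hat v_k$ be the coordinates of $u,v$ in this basis. If $\theta_k<z$, then $B-\theta_k$ is invertible on the spectral subspace containing $v$. Since $(B-\theta_k)e_k=\hat u_ku$, we get
$$\hat v_k=c_k\hat u_k,\qquad c_k=u^\top(B-\theta_k)^{-1}v\in\Big[0,\frac{\tau'}{z-\theta_k}\Big]. \tag{6}$$

By (5),
$$\tau'^2+(2\beta-1)\tau'=\sum_k\big[2\beta\hat u_k\hat v_k-(\theta_k-\ell)\hat v_k^2\big].$$
We bound the terms on the right in three ranges.

- If $\theta_k\ge z$, the term is at most $\beta^2\hat u_k^2/(\theta_k-\ell)$. These terms sum to at most $\beta^2\tau(A)=\beta(1-\beta)$.
- If $\ell+\Delta/2\le\theta_k<z$, the same estimate gives at most $2\beta^2\hat u_k^2/\Delta$.
- If $\theta_k<\ell+\Delta/2$, then (6) gives $2\beta\hat u_k\hat v_k\le4\beta\tau'\hat u_k^2/\Delta$. The remaining part $(\ell-\theta_k)\hat v_k^2$ is positive only if $\theta_k<\ell$. In that case it is at most $\tau'\hat u_k\hat v_k$, again by (6).

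Let $r=\sum_{\theta_k<\ell}\hat u_k\hat v_k\ge0$. Since $\beta\le1$, we have shown that
$$(\tau'+\beta)X=\tau'^2+(2\beta-1)\tau'-\beta(1-\beta)\le4(\tau'+\beta)b+\tau'r.$$
Hence $X\le4b+r$. By (6), $r\le\tau'b$. By (5) and Cauchy–Schwarz, $r\le\sqrt{\tau'b}$.

If $\tau'\le2$, the first bound on $r$ gives $X\le6b$. If $\tau'>2$, then $\tau'\le2X$, so $r\le\sqrt{2Xb}\le X/4+2b$. This gives $X\le8b$. ∎

**Lemma 3.** *Let $A_x=A+xuu^\top$ with $x\ge0$. Then $a(A_x)\le a(A)$, $0\le N_A-N_{A_x}\le1$, and*
$$\int_{-\infty}^z\big(N_A(y)-N_{A_x}(y)\big)\,dy\le x\,a(A).$$

*Proof.* The bounds on $N_A-N_{A_x}$ are eigenvalue interlacing. Let
$$T(x)=\int_{-\infty}^zN_{A_x}(y)\,dy=\operatorname{tr}(z-A_x)_+ .$$
This is the maximum of $\operatorname{tr}Q(z-A_x)$ over orthogonal projections $Q$, attained at $Q=\mathbf 1\{A_x<z\}$. Using each of the maximizers at $0$ and $x$ as a competitor at the other point gives $x\,a(A_x)\le T(0)-T(x)\le x\,a(A)$. ∎

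**Proof of Theorem 1.** The first inequality is immediate. For the second, put $\eta=t\mu/3$, $\ell=\lambda_*+\eta$ and $z_0=\ell+\eta$. For $z\in[z_0,z_0+\eta]$, define the weight
$$h^z(M)=\exp\Big(-\frac1\eta\int_{z_0}^zN_M(y)\,dy\Big).$$

*One row.* Fix $z$ and $i$, and condition on all weights other than $\xi_i$. Take $u=u_i$. Let $\tau_x,a_x,h_x$ be the values of $\tau(S),a(S),h^z(S)$ when $\xi_i=x$. By Lemma 3,
$$a_x\le a_0,\qquad h_0\le h_x\le eh_0,\qquad h_x-h_0\le(e-1)\,x\,a_0h_0/\eta. \tag{7}$$
Set $b=8a_0/\eta$ and $\rho=(\tau_\ell-b)_+$, where $\tau_\ell$ is the value at $x=\ell$. Note that $z-\ell\ge\eta$.

For $0\le x\le\ell$, apply Lemma 2 as the weight increases from $x$ to $\ell$. It gives $\rho\le\tau_x/(1+(\ell-x)\tau_x)$. Taking $x=0$ shows that $\ell\rho<1$. Rearranging then gives
$$\tau_x\ge\frac{\rho}{1+(x-\ell)\rho}.$$

For $x\ge\ell$, apply Lemma 2 as the weight increases from $\ell$ to $x$. The map $y\mapsto y/(1+(x-\ell)y)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\tau_\ell\le\rho+b$. Therefore
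$$\tau_x\le\frac{\rho}{1+(x-\ell)\rho}+2b.$$

In both cases,
$$(x-\ell)\tau_x\le r(x)+2bx,\qquad r(x):=\frac{(x-\ell)\rho}{1+(x-\ell)\rho}.$$
Either $r\equiv0$, or $r(x)=(x-\ell)/(x+s)$ with $s=1/\rho-\ell>0$. Thus $r\le1$ and $\mathbb Er(\xi)\le\kappa(\ell)$. Averaging over $\xi_i$ and using (7),
$$\begin{aligned}
\mathbb E_i\big[h_\xi(\xi-\ell)\tau_\xi\big]&\le\kappa(\ell)h_0+\mathbb E_i[h_\xi-h_0]+2eb\mu h_0\\
&\le\kappa(\ell)h_0+\frac{(17e-1)\mu}{\eta}\,a_0h_0\\
&\le\kappa(\ell)\,\mathbb E_ih_\xi+\frac{46\mu}{p_0\eta}\,\mathbb E_i[h_\xi a_\xi].
\end{aligned}$$
The last step uses $\kappa\ge0$ and $p_0h_0a_0\le\mathbb E_i[h_\xi a_\xi]$.

*All rows.* Recall that $\sum_i(\xi_i-\ell)u_iu_i^\top=S-\ell I$ and $\sum_iu_iu_i^\top=I$. Hence, as $u$ runs over the rows, the quantities $(\xi_i-\ell)\tau(S)$ sum to $d-N_S(z)$, and the quantities $a(S)$ sum to $N_S(z)$. Taking full expectations and summing gives
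$$\big(d-D\kappa(\ell)\big)\,\mathbb Eh^z(S)\le\Big(1+\frac{46\mu}{p_0\eta}\Big)\,\mathbb E\big[h^z(S)N_S(z)\big].$$
By Lemma 1, $d-D\kappa(\ell)\ge dt/3$. The factor on the right is at most $139/(p_0t)$.

*Integration.* The function $\Phi(z)=\mathbb Eh^z(S)$ is Lipschitz, and $\Phi(z_0)=1$. For almost every $z$,
$$\Phi'(z)=-\frac1\eta\,\mathbb E\big[h^z(S)N_S(z)\big]\le-\frac{p_0dt^2}{417\,\eta}\,\Phi(z).$$
Thus $\Phi(z_0+\eta)\le\exp(-p_0dt^2/417)$. Finally, $z_0+\eta=\lambda_*+t\mu$ and $h^{z_0+\eta}(S)\ge\exp(-N_S(z_0+\eta))$. ∎

## Appendix B Towards Proof of Theorem 2 and Corollary 1

**Proof of (3) and (4).** For $A,B\ge0$, elementary calculus gives
$$\sup_{s>0}\Big(\frac A{1+s}-\frac Bs\Big)=(\sqrt A-\sqrt B)_+^2 .$$
Under (B), it follows that $\kappa(\ell)=\big(\sqrt{p(1-\ell)}-\sqrt{(1-p)\ell}\big)^2$ for $\ell\le p$. This equals $\sin^2(\arcsin\sqrt p-\arcsin\sqrt\ell)$, and solving $\kappa=\alpha$ gives (3).

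For Poisson $\xi$, we have
$$\frac{\mu e^{-\mu}}{1+s}-\frac\ell s\le\mathbb E\,\frac{\xi-\ell}{\xi+s}\le\frac\mu{1+s}-\frac{\ell e^{-\mu}}s .$$
The same formula now gives (4). ∎

**Lemma 4 (Gordon, 1988).** *Let $T$ be a closed subset of the unit sphere of $\mathbb R^D$, with Gaussian width $\mathsf w=\mathbb E\sup_{x\in T}\langle g,x\rangle$. Let $e_k\ge\sqrt k-1$ be the expected length of a standard Gaussian vector in $\mathbb R^k$. If $\mathsf w<e_k$, then a uniformly random subspace of codimension $k$ meets $T$ with probability at most $3.5\exp(-(e_k-\mathsf w)^2/18)$.*

**Proof of Theorem 2.** *(a)* Put $t=\gamma_*-\gamma$. By (1), the gate is open exactly when $\lambda_{\min}(S)\ge\lambda_*+t\mu$. Under (B), apply Theorem 1.

Under (R), replace the number of draws by a Poisson variable with mean $m$. The multiplicities become independent Poisson variables with mean $\mu$, so Theorem 1 applies. The number of draws is at least $m$ with probability at least $1/2$, and extra draws only increase $S$. Returning to exactly $m$ draws therefore costs a factor of at most $2$.

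*(b)* Put $t=\gamma-\gamma_*$ and $z=(1-\gamma)\mu=\lambda_*-t\mu>0$. By Lemma 1, there is $s>0$ such that $\varphi(x)=(x-z)/(x+s)$ satisfies $\mathbb E\varphi(\xi)\ge\alpha(1+3t/4)$. Since $0<\mathbb E\varphi(\xi)\le1-p_0z/s$, the increasing concave function $\varphi$ takes values in $[-1/p_0,1]$.

The sum $\sum_i\varphi(\xi_i)$ has mean at least $d+3dt/4$. Under (R), this holds because a binomial variable is dominated in convex order by the Poisson variable of the same mean. The sum is a function of at most $D$ independent variables, namely the weights under (B) or the draws under (R). Each of them can change it by at most $2/p_0$. By the bounded differences inequality,
$$\sum_i\varphi(\xi_i)\ge d+dt/2 \tag{8}$$
except with probability at most $\exp(-p_0^2d^2t^2/(32D))$.

Fix weights satisfying (8), and let $T=\{x:\|x\|=1,\ \sum_i\xi_ix_i^2\le z\}$. The gate is open if the range of $U$ misses $T$, so we may assume that $T$ is nonempty. On $T$ we have $\sum_i(\xi_i+s)x_i^2\le z+s$. By Cauchy–Schwarz and Jensen,
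$$\mathsf w^2\le\sum_i\frac{z+s}{\xi_i+s}=D-\sum_i\varphi(\xi_i)\le D-d-dt/2.$$
Thus $e_{D-d}-\mathsf w\ge dt/(4\sqrt D)-1$. Lemma 4 gives the claimed bound for a Haar basis, and hence for some fixed basis.

*(c)* On $[p,1-\epsilon/2]$, the derivative of $\lambda_-(\cdot,\alpha)$ is bounded below by a positive function of $\epsilon$. Take $p'=p+C'_\epsilon(t+D^{-1/2})$ with $C'_\epsilon$ large. This lies in the same interval when $t$ is small and $D$ is large.

By (b) at rate $p'$, some basis gives the event $\mathcal A=\{\lambda_{\min}(S)\ge\lambda_-(p,\alpha)+tp\}$ probability at least $1/2$ under $p'$. Data processing for relative entropy yields
$$\frac12\log\frac1{\mathbb P_p(\mathcal A)}-\log2\le D\,\mathrm{KL}(p'\,\|\,p)\le\frac{D(p'-p)^2}{p(1-p)}.$$
Since $D\le d/\epsilon$, the claim follows. ∎

**Proof of Corollary 1.** Draw $D$ independent copies $Z_1,\dots,Z_D$. Their second moment matrix $\Sigma_D$ tends to $I_d$ almost surely. When it is invertible, the vectors $u_i=(D\Sigma_D)^{-1/2}Z_i$ are the rows of a basis.

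Apply (R) to this basis. The $m$ indices are distinct with probability tending to one, so $S/\mu$ converges in law to $\hat\Sigma$ as $D\to\infty$. For $0<t'<t$, the Poisson comparison in the proof of (a), together with (4), gives
$$\mathbb P\Big(\lambda_{\min}(S/\mu)\ge e^\mu(1-\sqrt{d/m})^2+t'\ \Big|\ U\Big)\le2\exp(-e^{-\mu}dt'^2/420).$$
Let $D\to\infty$, so that $\mu\to0$, and then let $t'\uparrow t$. ∎

## Appendix C Towards Proof of Theorem 3

In this appendix, constants $C$ depend only on $p$ and $\alpha$. We write $\langle X_i\rangle=\limsup_D\frac1D\sum_i\mathbb EX_i$, and use three facts repeatedly.

- Every row has $\|u_i\|\le1$.
- For any vectors $v_i$, we have $\|\sum_iv_iu_i^\top\|_F^2\le\sum_i\|v_i\|^2$.
- Setting one weight $\xi_j$ to zero multiplies the expectation of a nonnegative function of the weights by at most $1/(1-p)$.

For real $\ell<\lambda_-$, put
$$\delta=\lambda_--\ell,\qquad\chi(x)=\frac1{\max(x-\ell,\delta/2)},\qquad\psi(x)=1-(x-\ell)\chi(x).$$
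Then $\psi$ vanishes on $[\lambda_--\delta/2,1]$. Let
$$S_j=S-\xi_ju_ju_j^\top,\quad G=\chi(S),\quad G_j=\chi(S_j),\quad K=UGU^\top,\quad q_j=u_j^\top G_ju_j\ge0.$$
Expanding $G(S-\ell)G_j$ in two ways gives
$$G_j-G-\xi_jGu_ju_j^\top G_j=\psi(S)G_j-G\psi(S_j). \tag{9}$$

Define $g(q)=\mathbb E\frac q{1+\xi q}$ and $F(q)=\mathbb E\frac{(\xi-\ell)q}{1+\xi q}$. For a number $\bar q>0$ to be chosen, put $\omega=F(\bar q)/g(\bar q)$. Then $0<\ell+\omega<1$.

**Lemma 5.** *Let $c_i=(\xi_i-\ell-\omega)/(1+\xi_iq_i)$, and let $\epsilon_i$ be its average over $\xi_i$. Put $R=\sum_ic_iG_iu_iu_i^\top$. Then $|c_i|\le1$, $|\epsilon_i|\le|q_i-\bar q|/(1+q_i)$, and*
$$I-\omega G=R+\psi(S)(I-R)+\sum_ic_iG\psi(S_i)u_iu_i^\top,\qquad\mathbb ER=\sum_i\mathbb E[\epsilon_iG_iu_i]\,u_i^\top. \tag{10}$$

*Proof.* The choice of $\omega$ gives $\epsilon_i=p(1-\ell-\omega)\big(\frac1{1+q_i}-\frac1{1+\bar q}\big)$. Both bounds follow from $0<\ell+\omega<1$. Applying (9) with $j=i$ to $u_i$ gives
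$$(1+\xi_iq_i)Gu_i=(I-\psi(S))G_iu_i+G\psi(S_i)u_i.$$
Substitute this into $I-\psi(S)-\omega G=\sum_i(\xi_i-\ell-\omega)Gu_iu_i^\top$. The formula for $\mathbb ER$ holds because $G_i$ is independent of $\xi_i$. ∎

**Proof that (i) implies (ii).** It suffices to argue along subsequences. We may therefore assume that the expected eigenvalue counting measure of $S$, divided by $D$, converges weakly to a measure $\nu$. By (i), $\nu$ is supported in $[\lambda_-,1]$.

Fix $0<\delta<\lambda_-/2$. By (i),
$$\sum_i\mathbb E\|\psi(S)u_i\|^2=\mathbb E\|\psi(S)\|_F^2=o(D).$$
The sum remains $o(D)$ if, in its $i$-th term, $S$ is replaced by any $S_{j(i)}$. We write $\approx$ for an equality whose absolute errors have expected sum $o(D)$, with $\delta$ fixed.

*Step 1: the $q_i$ are nearly constant.* Multiplying (9), with $j=i$, by $u_i$ on both sides gives $K_{ii}\approx q_i/(1+\xi_iq_i)$. Since $\sum_i(\xi_i-\ell)K_{ii}=d-\operatorname{tr}\psi(S)$, we obtain $\frac1D\sum_i\mathbb EF(q_i)\to\alpha$.

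Choose $\bar q=\sqrt{p(1-\ell)/((1-p)\ell)}-1$. This stays in a compact subset of $(0,\infty)$ as $\delta$ varies. Direct expansion gives
$$F(q)=\kappa(\ell)-(1-p)\ell\,\frac{(q-\bar q)^2}{1+q}.$$
In particular, $\omega g(\bar q)=\kappa(\ell)$ and $0<\omega<1$. Since $0\le\kappa(\ell)-\alpha\le C\delta$, we obtain in turn
$$\Big\langle\frac{(q_i-\bar q)^2}{1+q_i}\Big\rangle\le C\delta,\qquad\langle q_i\rangle\le C,\qquad\Big\langle\Big|K_{ii}-\frac{\bar q}{1+\xi_i\bar q}\Big|\Big\rangle\le C\sqrt\delta. \tag{11}$$
The last bound uses Cauchy–Schwarz.

*Step 2: $\omega\,\mathbb EK$ is close to $P$.* We have $\|R\|_F\le2\sqrt D/\delta$. Hence the two terms involving $\psi$ in (10) have expected nuclear norm $o(D)$. Also $\|P-\omega\mathbb EK\|_*=\|I-\omega\mathbb EG\|_*$. By Lemma 5 and (11),
$$\limsup_D\frac1D\|P-\omega\mathbb EK\|_*\le\langle\epsilon_i^2\rangle^{1/2}\langle\|G_iu_i\|^2\rangle^{1/2}\le C\Big(\int\frac{\delta\,d\nu(x)}{(x-\lambda_-+\delta)^2}\Big)^{1/2}=:\zeta(\delta).$$
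Furthermore, $\int(x-\ell)^{-1}d\nu=\langle K_{ii}\rangle\le C$ for every $\delta$. Monotone convergence gives $\int(x-\lambda_-)^{-1}d\nu<\infty$. Dominated convergence then gives $\zeta(\delta)\to0$ as $\delta\to0$.

*Step 3: the diagonal.* The nuclear norm bounds the sum of the absolute values of any entries lying in distinct rows and columns. By Step 2 and (11),
$$\langle|P_{ii}-\kappa(\ell)|\rangle\le\zeta(\delta)+C\sqrt\delta.$$
Letting $\delta\to0$ gives $\sum_i|P_{ii}-\alpha|=o(D)$.

*Step 4: the off-diagonal entries.* For each $D$, fix a set of disjoint pairs $(i,j)$ of distinct indices. In this step, $\approx$ and $\langle\cdot\rangle$ refer to sums over these pairs, still normalized by $D$. Put $k_{ij}=u_i^\top G_ju_j$. Multiply (9) by $u_i^\top$ on the left, and by $u_j$ or $u_i$ on the right. This gives
$$K_{ij}\approx\frac{k_{ij}}{1+\xi_jq_j},\qquad u_i^\top G_ju_i-K_{ii}\approx\frac{\xi_jk_{ij}^2}{1+q_j}.$$

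The quantity $u_i^\top G_ju_i$ is $K_{ii}$ with $\xi_j$ set to zero. By (11), both it and $K_{ii}$ are within $C\sqrt\delta$ of $\bar q/(1+\xi_i\bar q)$ on average. Since $\xi_j$ is independent of $(k_{ij},q_j)$, it follows that $\langle k_{ij}^2/(1+q_j)\rangle\le C\sqrt\delta$.

Cauchy–Schwarz gives $\langle|K_{ij}|\rangle\le C\delta^{1/4}$. By Step 2, $\langle|P_{ij}|\rangle\le\zeta(\delta)+C\delta^{1/4}$. Letting $\delta\to0$, we find that $\sum|P_{ij}|=o(D)$ over any set of disjoint pairs.

Now fix $\theta>0$, and join $i\ne j$ when $|P_{ij}|\ge\theta$. Since $\sum_jP_{ij}^2\le1$, this graph has maximum degree at most $\theta^{-2}$. A greedy matching contains at least a fraction $\theta^2/2$ of its edges, so the graph has $o(D)$ edges. Consequently $\sum_{i\ne j}P_{ij}^4\le\theta^2d+o(D)$. Since $\theta$ is arbitrary, this and Step 3 prove (ii). ∎

**Proof that (ii) implies (iii).** Take $\ell=-\Lambda$ with $\Lambda\ge2$. Then $\psi=0$ on $[0,1]$, $G=(S+\Lambda)^{-1}$ and $\|K\|\le1/\Lambda$. The function $F$ increases from $0$ to $\infty$, so we can choose $\bar q$ with $F(\bar q)=\alpha$. Then $\omega>\Lambda$ and $g(\bar q)=\alpha/\omega$. Consider the finite quantities
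$$X=\Big\langle\sum_{j\ne i}K_{ij}^4\Big\rangle,\qquad Y=\langle(q_i-\bar q)^2\rangle.$$
We show that both vanish when $\Lambda$ is large. Lemma 5 gives
$$\limsup_D\frac1D\|\mathbb EK-P/\omega\|_F^2\le Y/\Lambda^4. \tag{12}$$

For a function $W$ of the weights, let $V$ be the sum of its squared changes when each weight is flipped in turn. The Efron–Stein inequality and its moment version (Boucheron, Bousquet, Lugosi and Massart, 2005) give
$$\operatorname{Var}W\le\mathbb EV,\qquad\mathbb E(W-\mathbb EW)^4\le C\,\mathbb EV^2.$$
By Sherman–Morrison, flipping $\xi_k$ changes $K_{ij}$ by at most $2|K_{ik}K_{kj}|$.

*Bounding $Y$.* Since $q_i$ is $K_{ii}$ with $\xi_i$ set to zero, $\operatorname{Var}q_i\le C\sum_{j\ne i}\mathbb EK_{ij}^4$. Also $\mathbb EK_{ii}=\mathbb Eg(q_i)$ and $1-p\le g'\le1$. Hence
$$(1-p)^2\,\mathbb E(q_i-\bar q)^2\le\operatorname{Var}q_i+(\mathbb EK_{ii}-\alpha/\omega)^2.$$
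Together with (ii) and (12), this gives $Y\le CX+CY/\Lambda^4$.

*Bounding $X$.* Let $H_{ij}=K_{ij}^2$, and split $H=H_0+H_1$ into its diagonal and off-diagonal parts. Both have nonnegative entries and row sums at most $\Lambda^{-2}$, so both have norm at most $\Lambda^{-2}$.

For $W=K_{ij}$ we have $V\le4(H^2)_{ij}$. Off the diagonal, $H^2$ agrees with $H_0H_1+H_1H_0+H_1^2$, whose Frobenius norm is at most $3\Lambda^{-2}\|H_1\|_F$. Thus
$$\sum_{i\ne j}\mathbb E(K_{ij}-\mathbb EK_{ij})^4\le C\Lambda^{-4}\sum_{i\ne j}\mathbb EK_{ij}^4.$$
The entries of $\mathbb EK-P/\omega$ are at most $1$ in absolute value. By (ii) and (12), $\langle\sum_{j\ne i}(\mathbb EK_{ij})^4\rangle\le CY/\Lambda^4$. Hence $X\le C(X+Y)/\Lambda^4$.

For all sufficiently large $\Lambda$, the two inequalities force $X=Y=0$. Then $\frac1D\mathbb E\operatorname{tr}(S+\Lambda)^{-1}\to g(\bar q)$, a limit that depends only on $p$, $\alpha$ and $\Lambda$. These values determine a measure on $[0,1]$. So all sequences satisfying (ii) have the same limiting spectral distribution.

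For a Haar basis, each entry of $P-(d/D)I$ has fourth moment $O(D^{-2})$, by concentration on the orthogonal group. Haar bases therefore satisfy (ii) in probability, and the common limit is the MANOVA law. ∎

**Proof of Theorem 3.** The support of the MANOVA law shows that (iii) implies (i), which completes the equivalence. For the last assertion, note that flipping one weight changes $N_S(z)$ by at most one. The bounded differences inequality gives
$$\mathbb P(\lambda_{\min}(S)\ge z)=\mathbb P(N_S(z)=0)\le\exp\big(-2(\mathbb EN_S(z))^2/D\big).$$
If the left side is $e^{-o(D)}$ for every $z<\lambda_-$, then (i) holds. ∎
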